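# The Privacy–False Acceptance Tradeoff of Secret Key-based Authentication Is Uncomputable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study authentication by secret key generation from a finite-alphabet memoryless source, against an adversary who holds the stored description and correlated side information. Kittichokechai and Caire stated a single-letter formula for the optimal tradeoff among the compression rate, the leakage rate and the false acceptance exponent. That formula is only an outer bound, and we prove that no computable formula can replace it. No algorithm that takes a rational source distribution, on alphabets of arbitrary size, approximates the true region to within one bit or any other fixed constant. The proof uses the leakage constraint but not the compression constraint. For deterministic encoders we also give a multi-letter characterization of the region, whose convergence has no computable rate.

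## I. Introduction

A key-based authentication system works in two stages. At enrollment it reads a sequence $X^n$, such as a fingerprint, derives a key $S$, and stores a public description $M$. At authentication it reads a second sequence $Y^n$ and accepts if the key recomputed from $(M,Y^n)$ equals $S$.

An adversary who knows $M$ and a correlated sequence $Z^n$ poses two threats. It learns about $X^n$, which the user cannot replace, and it may submit a forged sequence that is accepted. The designer therefore trades off the size of $M$, the leakage $I(X^n;M,Z^n)$, and the exponent of the maximum false acceptance probability (mFAP).

Theorem 1 of Kittichokechai and Caire [1] states that this tradeoff has the same single-letter form as the tradeoff for the secret key rate. Its converse holds, but its direct part fails on an elementary example (Section II-C). One might hope to repair it with Rényi quantities, further auxiliary variables, or a few copies of the source. Our main result excludes such repairs, because the region cannot be approximated by any algorithm.

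The reason is that leakage depends on typical side information, while false acceptance may be dominated by rare side information. The adversary thus acts as two different observers. We choose them so that a good code must link the source letters by permutations, and its performance then measures an uncomputable property of those permutations.

### Related Work

Willems and Ignatenko [3] found the mFAP exponent without side information at the adversary, and [2] extends the formula of [1] to several users. Merhav analyzed guessing exponents of random ensembles for authentication [4] and for the wiretap channel [5]. Kang et al. [6] treated deception with side information under a distortion test. Nair and Yazdanpanah [7] showed that two-letter codes can beat superposition coding when there are three receivers. Undecidability or uncomputability is known for network coding [8], quantum capacity [9] and Gaussian networks [10]. We use none of these results.

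Our reduction starts from the theorem of Bowen, Chapman, Lubotzky and Vidick on subgroup tests [11], [12]. We also adapt several known techniques:

- change of measure [13] and the tensorization of the more capable order [14];
- Shearer's inequality and the random-order proof of Turán's theorem [15];
- acyclic-set bounds for storage codes [16];
- the spectral treatment of intersecting families [17] and the Friedgut–Kalai–Naor argument [18];
- leftover hashing [19].

Logarithms are to base 2.

## II. Secret Key-based Authentication System

### A. Problem Formulation

Let $(X^n,Y^n,Z^n)$ be i.i.d. according to a pmf $P$ on finite alphabets. A code consists of an encoder $X^n\mapsto(M,S)$ with finite ranges and a decoder $\hat S=g(M,Y^n)$. Put
$$\mathrm{mFAP}=\max_{\tilde y^n(\cdot,\cdot)}\Pr\{g(M,\tilde y^n(M,Z^n))=S\}.$$

**Definition 1** ([1]). A tuple $(R,L,E)\in\mathbb R_+^3$ is *achievable* if, for every $\delta>0$ and all large $n$, some code satisfies
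$$\Pr\{\hat S\ne S\}\le\delta,\qquad \log|\mathcal M|\le n(R+\delta),$$
$$I(X^n;M,Z^n)\le n(L+\delta),\qquad \mathrm{mFAP}\le2^{-n(E-\delta)}.$$
The set of achievable tuples is $\mathcal R_1(P)$.

Call a source *linear* if $X$ is a uniform binary vector and each of $Y,Z$ consists of a random state and a linear function of $X$ selected by that state. The two states and $X$ are mutually independent.

### B. Result

**Theorem 1.** *Fix any $\epsilon_0>0$. There is no algorithm that, given a linear source $P$ with rational probabilities, outputs a finite set of rational points within Hausdorff distance $\epsilon_0$ of*
$$\mathcal R_1(P)\cap[0,\log|\mathcal X|]^3 .$$
*The same holds for the projection of this set onto $(L,E)$. Both statements remain true if randomized encoders are allowed.*

**Remark 1 (No finite-letter formula).** Consider a union of sets $\{R\ge r(q),\,L\ge l(q),\,E\le e(q)\}$. Suppose that $q$ ranges over a product of simplices whose dimensions are computable from $P$, and that $r,l,e$ are continuous functions computable from $P$. A grid search approximates such a region, so it cannot equal $\mathcal R_1(P)$ for all $P$. This covers the formula of [1], and formulas of this kind on any computable number of source letters.

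**Remark 2 (Scope).** The alphabets in our reduction grow with the instance. We make no uncomputability claim for fixed alphabets, for degraded sources, or for the largest exponent without a leakage constraint.

**Proof of Theorem 1.** We begin with the problem to be encoded. A *pointer system* $\Pi$ consists of:

- a finite set of pointers, paired by an involution $p\mapsto\bar p\ne p$;
- a finite set of relations, which are sequences $(p_1,\dots,p_\ell)$ with $\ell\ge2$, including every $(p,\bar p)$;
- rational numbers $\gamma_{pq}$ for $p\ne q$.

An *assignment* $j$ gives a partial map $j_p:[n]\to[n]$ to each pointer. A relation *fails* at $i$ if $j_{p_\ell}\circ\dots\circ j_{p_1}(i)$ is undefined or differs from $i$. Let $\mathrm{err}(j)$ be the sum over relations of the fraction of failures. Define
$$\mathrm{gain}(j)=\frac1n\sum_{p,q}\gamma_{pq}\,\#\{i:\ j_p(i),j_q(i)\text{ are defined and equal}\},$$
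$$\mathrm{val}(\Pi)=\sup_{n,j}\,[\mathrm{gain}(j)-\mathrm{err}(j)/8].$$

Let $N_r$ be the total length of the relations, and put $C=2N_r+2$. Call $\Pi$ *regular* if $C\sum|\gamma_{pq}|\le1/8$ and the supremum is approached by assignments with $\mathrm{err}(j)=0$ in which no $j_p$ has a fixed point.

**Lemma 1.** *No algorithm approximates $\mathrm{val}(\Pi)$ to a requested precision for all regular $\Pi$.*

The proof is in Appendix A. We now build a source from a regular $\Pi$. Let $d$ be a large power of two, and set
$$m=d^2,\qquad \tau=1/m,\qquad \alpha=m^{-5}.$$
All constants in $O(\cdot)$, and the threshold for "large $d$", are computable from $\Pi$. They do not depend on $d$, $n$ or the code.

*Ports.* For each pointer $p$ and each $c\in[C]$ there is a *wire* $(p,c)$ of $m$ bits. For each relation $r=(p_1,\dots,p_\ell)$ and each $l\le\ell$ there is a *relay* $k=(r,l)$ of $d$ bits. Its pointer is $p_k=p_l$, and its successor is $k^+=(r,l+1)$, taken cyclically. Wires and relays are called ports. Together they have $D=O(m)$ bits.

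Number the relays $1,\dots,N_r$. Let $G_k$ be a graph on $[C]$ formed by two disjoint paths with $k$ and $C-k$ vertices. A *face* of $G_k$ is the empty set, a single vertex, or an edge. A set $\sigma\subseteq[C]$ *closes* the wire $(p,c)$ if $c\in\sigma$, and closes the relay $k$ if $\sigma$ is not a face of $G_k$. Let $D_\sigma$ count the bits in the ports that $\sigma$ does not close. Put $P_0(\sigma)=(1/4)^{|\sigma|}(3/4)^{C-|\sigma|}$.

*Probes.* A *type* is a list of one or two sets of ports. A *probe* $\psi$ of that type maps a vector in $\mathbb F_2^D$ to one bit per set, given by a linear functional of the bits in that set. Each type below has a weight, which is divided equally among all choices of the functionals. This defines weights $w_\psi$ with sum $O(m)$. The constants $b_1,b_2$ are chosen in the converse.

| | Type | Weight | Nominal value |
|---|---|---|---|
| (i) | $(\{y\})$, $y$ a wire | $5m/3$ | $5/4$ |
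| (ii) | $(\{y\},\{y'\})$, distinct wires of one pointer | $b_2d$ | $25/16$ |
| (iii) | $(\{k\}\cup\{(p_k,c):c\notin\sigma\})$, $k$ a relay, $\sigma$ a face of $G_{k^+}$ | $b_1d$ | $2-(3/4)^{C-\lvert\sigma\rvert}$ |
| (iv) | $(\{y,y'\})$, wires of $p$ and $q$ respectively, $\gamma_{pq}>0$ | $16\gamma_{pq}d/(3C)$ | $23/16$ |
| (v) | $(\{y\},\{y'\})$, wires of $p$ and $q$ respectively, $\gamma_{pq}<0$ | $-16\gamma_{pq}d/(3C)$ | $25/16$ |

For a set $\mathcal L$ of ports, the *value* of a type is $2^t$, where $t$ of its sets meet $\mathcal L$. Let $\Phi(\mathcal L)$ be the weighted sum of the values, and $\Phi_0$ the weighted sum of the nominal values.

The nominal value is the mean value when $\mathcal L$ contains no relay and contains each wire independently with probability $1/4$. If instead $y$ and $y'$ always enter $\mathcal L$ together, the mean falls by $3/16$ in (iv) and rises by $3/16$ in (ii) and (v).

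*The source.* Let $X=(A,F,U,W)$ be uniform, with $A,F,U\in\mathbb F_2^D$ and $W\in\mathbb F_2^{4D}$. With a fair bit $\beta$, let
$$Y=(\beta,\,A,\,W,\,U+\beta F).$$
The variable $Z$ reports a state and the corresponding data.

| State | Probability | Data |
|---|---|---|
| $\sigma\subseteq[C]$ | $\tau(1-\tau)P_0(\sigma)2^{-D_\sigma}$ | $W$ and the ports of $A$ not closed by $\sigma$ |
| blank | $\tau^2$ | $W$ |
| probe $\psi$ | $\tau^2\alpha w_\psi$ | $W,\ \psi(F)$ |
| ordinary | the remainder, at least $1-2\tau$ | $A+F,\ U$ |

Ordinary letters will determine the leakage, and the other states will determine the mFAP. Put
$$E_0=2D+\log m,\qquad\lambda=\alpha\tau\log e,\qquad \nu_0=\tfrac m2\,\#\{\text{wires}\}+d\,\#\{\text{relations}\}.$$
Let $\Theta$ be the supremum of $(E-E_0)/\lambda+3D-L$ over the set in Theorem 1. We shall prove
$$\Theta=\nu_0-\Phi_0+d\,\mathrm{val}(\Pi)+O(\log d).\tag{1}$$

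This implies the theorem. Grouping letters shows that $t$ independent copies of $P$ form a linear source with region $t\mathcal R_1(P)$. An algorithm with accuracy $\epsilon_0$ would therefore give any desired accuracy, and hence would compute $\Theta$. By (1) with large $d$, it would approximate $\mathrm{val}(\Pi)$, contradicting Lemma 1.

From now on $A,F,U,W$ denote length-$n$ sequences. A *cell* is a pair $(i,c)\in[n]\times[C]$. A *block* is a pair $(i,y)$ of a letter and a port, and it carries $A_i^y$.

A *mask* $s=(T,K)$ consists of two independent random sets. The set $T$ contains each letter independently with probability $\tau$, and $K$ contains each cell independently with probability $1/4$. Write $K_i=\{c:(i,c)\in K\}$. The block $(i,y)$ is *hidden* if $i\in T$ or $K_i$ closes $y$. Let $A_s$ be the data in the other blocks.

**Achievability.** Take an assignment $j$ on $[n]$ with $\mathrm{err}(j)=0$ and no fixed points. Define a permutation $\mathsf J$ of the blocks by
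$$(\mathsf JA)_i^{(p,c)}=A_{j_p(i)}^{(\bar p,c)},\qquad(\mathsf JA)_i^k=A^{k^+}_{j_{p_k}(i)}.$$
The following code is repeated on consecutive groups of $n$ letters.

1) *Enrollment:* Set $M=F+\mathsf JA$ and $S=(A,U,W)$. The rate is $D$, and $S$ is uniform and independent of $M$.

2) *Authentication:* The decoder reads $A$ and $W$, obtains $F$ from $M$, and then obtains $U$. It makes no errors.

3) *Leakage:* The cycles of $\mathsf J$ pair up the wire blocks, and each relation contributes $n$ cycles of relay blocks. Thus $\mathrm{id}+\mathsf J$ has nullity $n\nu_0$, and $H(X^n|M,A+F,U)=n(4D+\nu_0)$. On average at most $2\tau n$ letters are not ordinary, and each has $7D$ bits. Hence
$$I(X^n;M,Z^n)=n(3D-\nu_0+O(1)).\tag{2}$$

4) *False acceptance:* Given $M$ and the states, the adversary sees an affine function of $S$. If its rank is $t$, the best guess of $S$ succeeds with probability $2^{t-6Dn}$.

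Give the adversary $A_i$ as well at each ordinary letter, so that such a letter adds at most $3D$ to the rank. A letter in state $\sigma$ adds at most $4D+D_\sigma$. A blank or probe letter adds $4D$, plus at most one for each probe bit that involves an unrevealed block of $A$ through $F=M+\mathsf JA$.

Let $\mathcal L_i$ be the set of ports $y$ for which $(\mathsf JA)_i^y$ comes from a hidden block. Summing over the states gives
$$\mathrm{mFAP}\le2^{-nE_0}(1+\alpha^2)^n\,\mathbb E\prod_{i\in T}\big(1+\alpha\Phi(\mathcal L_i)\big).\tag{3}$$
Here ordinary letters are merged with the state $\sigma=\emptyset$, using $m2^{-D}\le\alpha^2(1-\tau)P_0(\emptyset)$.

Changing the mask at one letter changes $\sum_{i\in T}\Phi(\mathcal L_i)$ by $O(m)$. By the bounded differences inequality, the expectation in (3) is at most $\exp(\alpha\tau n\bar\Phi+O(\alpha^2m^2n))$, where
$$\bar\Phi=\frac1n\sum_i\mathbb E[\Phi(\mathcal L_i)\mid i\in T].\tag{4}$$

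Since $j_p(i)\ne i$, with probability $1-O(\tau)$ no $j_p(i)$ lies in $T$. In that case $(p,c)\in\mathcal L_i$ exactly when $(j_p(i),c)\in K$. Moreover, if no wire of a type (iii) lies in $\mathcal L_i$, then $K_{j_{p_k}(i)}$ is a face of $G_{k^+}$, so $k\notin\mathcal L_i$. Therefore $\bar\Phi=\Phi_0-d\,\mathrm{gain}(j)+O(1)$. With (2), (3) and regularity, this proves the lower bound in (1).

**Converse.** Consider any code, possibly randomized, with $\Pr\{\hat S\ne S\}\le\delta$. Whenever $S$ is outside the range of $g(M,\cdot)$, replace it by one new symbol. This changes none of the quantities in Definition 1, and Fano's inequality now gives $H(S|M,Y^n)=o(n)$. Here $o(n)/n$ vanishes as $n\to\infty$ and then $\delta\to0$, for a fixed source.

**Lemma 2.** *For any source, any such code, and any channel $Q$ from $(X^n,M)$ to $Z^n$,*
$$(1-\delta)\log\frac{1-\delta}{\mathrm{mFAP}}\le D(Q\|P_{Z|X}^n|P_{X^nM})+H_Q(S|M,Z^n)+1.$$

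Lemmas 2 and 3 are proved in Appendix B. Put
$$\bar M=(M,W),\qquad\Delta=Dn-H(A|\bar M),\qquad n\nu=H(A|\bar M,A+F).$$
As in (2), $H(X^n|M,Z^n)\le H(X^n|M,A+F,U)+O(n)\le n(4D+\nu+O(1))$. Hence
$$I(X^n;M,Z^n)\ge n(3D-\nu-O(1)).\tag{5}$$

We choose $Q$ as follows. Draw an independent mask $s$, and give each letter $i\notin T$ the state $K_i$. Then visit the letters $i\in T$ in increasing order and produce outputs $O_i$. Let $\pi_i$ be the conditional law of $F_i$ given $\bar M$, $s$, $A_s$ and the earlier outputs. Let $\pi_{i,\psi}$ be its image under $\psi$. Set $O_i=(\psi,\psi(F_i))$ with probability
$$\alpha w_\psi\min\{8,\ 1/\pi_{i,\psi}(\psi(F_i))\},\tag{6}$$
and let $O_i$ be blank otherwise.

Use the same independent random numbers $\Upsilon$ for every mask, and put $\Omega=(X^n,M,\Upsilon)$. For fixed $\Omega$, the procedure is a function of $s$ that ignores $K_i$ for $i\in T$.

Now let $\mathcal L_i$ be the set of ports $y$ whose realized value $F_i^y$ has $\pi_i$-probability below $1/m$. These are the ports that the adversary cannot predict. Define $\bar\Phi$ by (4).

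**Lemma 3.** *We have*
$$-\log\mathrm{mFAP}\le nE_0-\tau\Delta-\lambda n(\bar\Phi-O(1))+o(n).\tag{7}$$
*Also, for a port $y$ of $|y|$ bits and any random set $N\subseteq T$,*
$$H(F_N^y|\bar M,s,A_s,N)\le|y|\,\mathbb E\#\{i\in N:y\in\mathcal L_i\}+(1+\log m)\mathbb E|N|+\tau^2n.\tag{8}$$

By (5) and (7), it suffices to bound $\nu-\bar\Phi-\tau\Delta/(\lambda n)$ by the right side of (1). If $\Delta>\tau^2n$, this quantity is at most $D-m^3/\log e$, which is small enough. So assume $\Delta\le\tau^2n$.

In the next two lemmas, $i$ is a uniform letter and the mask is conditioned on $i\in T$. The first says that, in a good code, each wire tracks one cell of the mask.

**Lemma 4.** *There are $\varepsilon\ge0$ and cells $\iota(i,y)$, depending only on $\Omega$, $i$ and the wire $y$, such that*
$$\Pr\big\{\mathbf 1[y\in\mathcal L_i]\ne\mathbf 1[\iota(i,y)\in K]\big\}=O(\sqrt\varepsilon).\tag{9}$$
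*Moreover, with $\mu_y=\Pr\{y\in\mathcal L_i\}$,*
$$\frac1nH(A^{\rm wire}|\bar M,A^{\rm relay},A+F)\le m\sum_{\text{wires }y}\Big[\frac12+\frac53\Big(\mu_y-\frac14\Big)\Big]-\frac8{27}m\varepsilon+O(\log d).\tag{10}$$

These cells define a random assignment. Put $j_p(i)=i'$ if the cells $\iota(i,(p,c))$, $c\in[C]$, are exactly the $C$ cells of letter $i'$. Otherwise leave $j_p(i)$ undefined.

Let $\rho$ be the probability that two wires of one pointer select the same cell at $i$. Call $i$ *$k$-good* if $\{c:\iota(i,(p_k,c))\in K\}$ is a face of $G_{k^+}$. Put
$$v=\sum_{\text{relays }k}\Pr\{i\text{ is $k$-good and }k\in\mathcal L_i\}.$$

**Lemma 5.** *For a computable integer $C_1$ that does not depend on $b_1,b_2$,*
$$\frac1nH(A^{\rm relay}|\bar M,A+F)\le d\,\#\{\text{relations}\}-\frac d4\mathbb E\,\mathrm{err}(j)+C_1d(v+\rho)+O(\log d).\tag{11}$$

Lemmas 4 and 5 are proved in Appendices D and E.

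It remains to bound $\bar\Phi$ from below. In types (ii)–(v), replace each wire indicator by $\mathbf 1[\iota(i,y)\in K]$. By (9), this costs $O(d\sqrt\varepsilon)$. Relative to their nominal values, the types then contribute as follows.

- Type (i) contributes $\frac{5m}3\sum_y(\mu_y-\frac14)$.
- Type (ii) contributes at least $\frac3{16}b_2d\rho$.
- Type (iii) contributes at least $b_1d(v-C_2\rho)$, where $C_2$ is the number of such types. Indeed, its value is $2-\mathbf 1_B+\mathbf 1_B\mathbf 1[k\in\mathcal L_i]$, where $B$ is the event that none of its selected cells is in $K$. A $k$-good letter satisfies $B$ for some face.
- Types (iv) and (v) contribute at least $-d\,\mathbb E[\mathrm{gain}(j)+\mathrm{err}(j)/8]$. When $j_p(i)$ and $j_q(i)$ are defined, exactly $C\,\mathbf 1[j_p(i)=j_q(i)]$ pairs of their cells coincide. Letters with an undefined pointer have at most $C^2$ such pairs and form a fraction at most $\mathrm{err}(j)$. We then use $C\sum|\gamma_{pq}|\le1/8$.

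Choose $b_1=C_1$ and $b_2=\frac{16}3C_1(1+C_2)$. The left sides of (10) and (11) add up to $\nu$, so
$$\nu-\bar\Phi\le\nu_0-\Phi_0+d\,\mathbb E\Big[\mathrm{gain}(j)-\frac{\mathrm{err}(j)}8\Big]+O(d\sqrt\varepsilon)-\frac8{27}d^2\varepsilon+O(\log d).$$
The expectation is at most $\mathrm{val}(\Pi)$, and the two terms in $\varepsilon$ sum to at most $O(1)$. This proves (1). ∎

### C. Binary Example

An elementary example shows where the formula of [1] fails. Let $X=Y$ be a fair bit, and let $Z$ erase it with probability $q\in(0,1)$. The binary example in [1], with $p=0$, asserts that $E=q$ is achievable.

An adversary who fills in the erasures at random recovers $X^n$ with probability $(1-q/2)^n$, independently of $X^n$. Hence $\mathrm{mFAP}\ge(1-\delta)(1-q/2)^n$, and
$$E\le-\log(1-q/2)<q.$$
The gap in [1] is in step (a) of its mFAP bound. That step sums conditional probabilities of $z^n$ as though they formed a pmf, although the conditioning event changes with $z^n$.

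## III. A Multi-letter Characterization

Standard arguments give a correct, regularized description of the region. For functions $M,S$ of $X^k$, put $h=H(S|M,Y^k)$ and
$$\Gamma=\min_{Q_{Z^k|X^k}}\big[D(Q\|P^k_{Z|X}|P_X^k)+H_Q(S|M,Z^k)\big].$$
Let $\mathcal R^{(k)}$ consist of the nonnegative tuples that satisfy, for some such $M,S$,
$$kR\ge H(M)+h,\qquad kL\ge I(X^k;M,Z^k)+h,\qquad kE\le\max\{\Gamma-h,0\}.$$

**Theorem 2.** *For every finite-alphabet source and deterministic encoders, $\mathcal R_1$ is the closure of $\bigcup_k\mathcal R^{(k)}$.*

**Remark 3.** Each $\mathcal R^{(k)}$ is computable for rational $P$. By Theorem 1, no computable function of $P$ bounds the number of letters needed to come within one bit of $\mathcal R_1$.

**Proof of Theorem 2.**

**Achievability.** Apply $M,S$ to $N$ groups of $k$ letters. If the sequence of groups is atypical, store a failure flag and use a key that the decoder never outputs. Otherwise store $M^N$ and a Slepian–Wolf bin index of $S^N$, at rates just above $H(M)$ and $h$. This meets the reliability, rate and leakage constraints.

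The bin index increases the guessing probability by at most the number of bins. Without it, fix a guessing rule and a joint type $Q$ of the groups $(X^k,Z^k)$. The guess is correct for at most $2^{N[H_Q(M,Z^k)+H_Q(X^k|M,S,Z^k)]}$ sequence pairs of that type. Their total probability is at most $2^{-N[D(Q\|P_{XZ}^k)+H_Q(S|M,Z^k)]}$. There are polynomially many types. By compactness, the least exponent among types with a typical $X^k$-marginal is at least $\Gamma-o(1)$ as the typicality tolerance vanishes.

**Converse.** Take $k=n$, and apply Lemma 2 together with $H(S|M,Y^n)=o(n)$. ∎

## Appendix A: Proof of Lemma 1

We use the following result of [11], [12]. A subgroup test specifies a finite set $\mathcal K$ of words in a free group and rational acceptance probabilities $a_B\in[0,1]$ for $B\subseteq\mathcal K$. For an action on a finite set, the *pattern* of a point is the set of words in $\mathcal K$ that fix it. The *sofic value* is the supremum, over finite actions, of the mean of $a_{\rm pattern}$ at a uniform point. **No algorithm approximates the sofic value of every test to a requested precision.**

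Add generators $y_B$ for $B\subseteq\mathcal K$ and $z_w$ for $w\in\mathcal K$. Write $[w=w']$ for the indicator that two words agree at a given point. In every action,
$$\mathbf 1[\text{pattern}=B]\ge[y_B=1]-\sum_{w\in\mathcal K\setminus B}[y_B=w]-\sum_{w\in B}\big([y_B=z_w]+1-[w=1]-[z_w=1]+[w=z_w]\big).$$
Indeed, all the summands are nonnegative. If $y_B$ fixes the point and the pattern is not $B$, one of them is at least one.

Every action of the old generators can be extended so that equality holds everywhere. Take its product with a large cyclic group, on which the old generators act trivially. Let $y_B$ fix the points with pattern $B$, and let $z_w$ fix the points moved by $w$. Elsewhere, let each new generator shift the cyclic coordinate by its own nonzero amount.

Thus the sofic value equals $c_0+V_0$, where $c_0$ is rational and
$$V_0=\sup_{\text{actions}}\ \sum_{w\ne w'}c_{ww'}\,\mathbb E[w=w'].$$
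The coefficients are computable rationals. The words lie in a finite set $\mathcal W$, which we take to contain $1$ and all the generators.

Add one more generator $t$. Take as pointers the elements $tw$, $w\in\mathcal W$, and their inverses. The pointers $t$ and $tx$, with $x$ a generator, form a free basis. Besides the relations $(p,\bar p)$, include for each $p$ a relation that spells $p$ in this basis and its inverses and then applies $\bar p$.

For a basis pointer $p$, the map $j_p$ is injective where $(p,\bar p)$ holds. So it agrees with a permutation outside a fraction $\mathrm{err}(j)$ of the points, and $j_{\bar p}$ likewise agrees with the inverse. These permutations define an action. By the remaining relations, every $j_p$ agrees with that action outside a fraction $O(\mathrm{err}(j))$. Consequently
$$\sum c_{ww'}\Pr\{j_{tw}(i)=j_{tw'}(i)\}\le V_0+C_0\,\mathrm{err}(j)$$
for a computable $C_0$.

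Set $\gamma_{tw,tw'}=\zeta c_{ww'}$ and all other coefficients to zero. Choose the rational $\zeta>0$ so that $\zeta C_0\le1/8$ and $C\sum|\gamma_{pq}|\le1/8$. Then $\mathrm{val}(\Pi)\le\zeta V_0$.

Conversely, take two copies of any action and let $t$ swap them. No relation fails and no pointer has a fixed point. Hence $\Pi$ is regular and $\mathrm{val}(\Pi)=\zeta V_0$. ∎

## Appendix B: Proofs of Lemmas 2 and 3

**Proof of Lemma 2.** Let the adversary sample a key from $Q(\cdot|M,Z^n)$ and submit a sequence that produces it, if there is one. Randomizing cannot beat the mFAP. The event $B$ that $S$ is in the range of $g(M,\cdot)$ has probability at least $1-\delta$. Put
$$\xi=\Big(\log\frac{Q(Z^n|X^n,M)}{P(Z^n|X^n)}\Big)^+-\log Q(S|M,Z^n)\ge0.$$
By Jensen's inequality,
$$\mathrm{mFAP}\ge\mathbb E_Q[\mathbf 1_B2^{-\xi}]\ge(1-\delta)2^{-\mathbb E_Q\xi/(1-\delta)}.$$
The negative part of a log-likelihood ratio has $Q$-mean at most one, which gives the claim. ∎

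**Proof of Lemma 3.** Each $O_i$ is nonblank with probability $O(\alpha m)$ and has $2^{O(m)}$ values. So $O=(O_i)_{i\in T}$ satisfies $H(O|s)\le\tau^2n$. Given $O$ and the conditioning in (8), one bit tells whether $y\in\mathcal L_i$. If it is not, $F_i^y$ lies in a known list of at most $m$ values. This proves (8). We prove (7) in three steps.

*Step 1: the key entropy.* For every law of a single letter $(U_i,F_i)$,
$$\tfrac12H(U_i)+\tfrac12H(U_i+F_i)\ge\tfrac12H(F_i).$$
Thus $(\beta_i,U_i+\beta_iF_i)$ is more capable than the channel that reveals $F_i$ with probability $1/2$. Replacing one output at a time extends this comparison to $n$ letters with any input law.

The probabilities (6) sum to at most $1/2$. So, given $(\bar M,s,A)$, the sequence $O$ can be simulated from the outputs of that erasure channel. Hence
$$I(X^n;O|\bar M,S,s,A)\le I(X^n;Y^n|\bar M,S,A).$$
By Fano's inequality,
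$$H(S|\bar M,A)\le I(S;Y^n|\bar M,A)+o(n)\le Dn-I(X^n;Y^n|\bar M,S,A)+o(n).$$
With $V=(\bar M,s,A_s)$, it follows that
$$\begin{aligned}H_Q(S|M,Z^n)&\le H(S,A|V)-I(S,A;O|V)\\&\le H(A|V)+H(S|\bar M,A)-I(X^n;O|V)+I(X^n;O|\bar M,S,s,A)\\&\le H(A|V)+Dn-I(X^n;O|V)+o(n).\end{aligned}$$

Let $|A_s|$ be the number of bits in $A_s$. The difference between length and entropy can only grow when blocks are added. For the blocks of the letters outside $T$, its mean given $\bar M$ is at most $(1-\tau)\Delta$, by Shearer's inequality. Therefore $H(A|V)\le Dn-\mathbb E|A_s|-\tau\Delta$.

*Step 2: the divergence.* Write $q_{i,\psi}(z)=\min\{8,1/\pi_{i,\psi}(z)\}$. Let $\langle f\rangle$ stand for
$$\alpha\,\mathbb E\sum_{i\in T}\sum_{\psi,z}w_\psi\,\pi_{i,\psi}(z)\,q_{i,\psi}(z)\,f.$$
Apply the chain rule and drop the nonnegative contribution of the blank output. This gives $I(X^n;O|V)\ge\langle-\log\pi_{i,\psi}(z)\rangle$. Using $(1-x)\ln(1-x)\le-x+x^2$ for the blank output, we also get
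$$D(Q\|P^n_{Z|X}|P_{X^nM})\le n\log m+\mathbb E|A_s|+\langle\log q_{i,\psi}(z)-\log e\rangle+O(\alpha^2m^2n).$$

Define $\chi(r)=u(1-\ln u)$ with $u=\min\{8r,1\}$, and put $\kappa(\pi)=\sum_z\chi(\pi(z))$. Lemma 2 and Step 1 now give
$$-\log\mathrm{mFAP}\le nE_0-\tau\Delta-\alpha\log e\;\mathbb E\sum_{i\in T}\sum_\psi w_\psi\kappa(\pi_{i,\psi})+O(\alpha^2m^2n)+o(n).$$

*Step 3: hashing.* The function $\chi$ is concave and $\chi(0)=0$. So $\kappa$ is concave and does not increase when values are merged.

Fix $\pi_i$ and a type. By concavity, we may condition on $\mathcal L_i=\mathcal L$, an event of some $\pi_i$-probability $x$. Keep only the $t\le2$ probe bits whose sets meet $\mathcal L$.

For each nonempty sum of these bits, the squared bias averaged over the functionals is a collision probability. It is at most $1/(mx)$, by the definition of $\mathcal L_i$. So, except for a fraction $108/(mx)$ of the probes, all these biases are at most $1/6$. Every value then has probability at least $1/8$, and $\kappa=2^t$.

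Summing over the $O(1)$ sets $\mathcal L$ and over the types gives
$$\sum_\psi w_\psi\kappa(\pi_{i,\psi})\ge\mathbb E_{\pi_i}\Phi(\mathcal L_i)-O(1).$$
Since $\alpha^2m^2=O(\lambda)$, (7) follows. ∎

## Appendix C: Two Entropy Lemmas

**Lemma 6.** *Let $A$ be any family of blocks of bits, let $V,\xi$ be random variables, and put $\Delta_V=|A|-H(A|V)$. For a set $\mathcal B$ of blocks, let $f(\mathcal B)=H(\xi|V,A_{\mathcal B^c})$. All sampling below is independent of $(A,V,\xi)$.*

*(a) $f(\mathcal B\cup\mathcal B')\le f(\mathcal B)+f(\mathcal B')+2\Delta_V$.*

*(b) If $\mathcal B'$ keeps each element of $\mathcal B$ independently with probability $\theta$, then $\theta f(\mathcal B)\le\mathbb Ef(\mathcal B')+\Delta_V$.*

*(c) Group the blocks into cells and the cells into letters. Let $\mathcal B$ contain each letter independently with probability $t$, where $t$ is random with mean $1/2$. Let $\mathcal B'$ contain each cell independently with probability $1/2$. Then $\mathbb Ef(\mathcal B)\le\mathbb Ef(\mathcal B')+\Delta_V$.*

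*The given sets in (a) and (b) may depend on $V$.*

*Proof.* Work with a fixed value of $V$ and average at the end. The function $\tilde f(\mathcal B)=H(\xi,A_{\mathcal B^c})-|A_{\mathcal B^c}|$ is submodular, and $f-\Delta_V\le\tilde f\le f$. This gives (a).

Under independent sampling, the mean of a submodular function has nonpositive second derivatives in the sampling probabilities. It is therefore concave along nonnegative directions, which gives (b). For (c), use this concavity within each letter to pass to independent cells, and then use it in $t$. ∎

**Lemma 7.** *Let $\xi=(\xi_i)_{i\in I}$, where $I$ is determined by $V$, and let $\Xi$ be independent of $(V,\xi)$. Suppose a random set $N\subseteq I$ satisfies $\Pr\{i\in N|V,\xi\}\ge\theta$ for all $i\in I$. Then*
$$\theta H(\xi|V)\le H(N,\xi_N|V,\Xi).$$

*Proof.* Let $P_i$ be the probability of the realized $\xi_i$ given $V$ and the earlier entries. Let $P_i'$ be its probability given $(N,\Xi)$ as well. Conditional divergences are nonnegative, so
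$$H(N|V,\Xi)\ge I(\xi;N,\Xi|V)\ge\mathbb E\sum_{i\in N}\log(P_i'/P_i).$$
Also $H(\xi_N|V,\Xi,N)\ge\mathbb E\sum_{i\in N}\log(1/P_i')$. The two bounds add up to $\mathbb E\sum_{i\in N}\log(1/P_i)\ge\theta H(\xi|V)$. ∎

## Appendix D: Proof of Lemma 4

*Step 1: a random order.* Assign each letter independently and uniformly to one of $m^2$ batches $B_1,\dots,B_{m^2}$. Given $A+F$, a block of $F$ determines the corresponding block of $A$. So the entropy in (10) is at most
$$\sum_{l}\sum_{\text{wires }y}\mathbb E\,H\big(F^y_{B_l}\,\big|\,\bar M,A^{\rm relay},A^{\rm wire}_{B_1\cup\dots\cup B_{l-1}}\big).\tag{12}$$
Given $B_l$, each other letter comes later independently with probability $(m^2-l)/(m^2-1)$. The average of this probability over $l$ is $1/2$.

Apply Lemma 6(c) to the wire blocks outside the batch, placing $(i,(p,c))$ in cell $(i,c)$. At a cost of $\Delta$ per term, we may condition instead on a random half of the cells outside the batch.

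*Step 2: two masks.* Draw masks $s=(T,K)$ and $s'=(T',K')$ with $T,T'$ independent. Independently for each cell, put it in $K$ only, in $K'$ only, or in neither, with probabilities $1/4,1/4,1/2$. Then $B=T\cap T'$ has the law of a batch, and the cells outside $K\cup K'$ form a random half.

Let $N$ be the set of $i\in B$ with $y\notin\mathcal L_i$ under both masks. Condition on $(\bar M,s,s')$. By (8), the pair $(N,F_N^y)$ has entropy $O(\tau^2n\log d)$ given $A_s$, and also given $A_{s'}$. By Lemma 6(a), the same holds given only the blocks that neither mask hides. Those blocks are all among the ones conditioned on at the end of Step 1.

The rest of $F_B^y$ costs $m\,\mathbb E|B\setminus N|$ bits. Hence (12) is at most
$$m\sum_{y}\sum_i\Pr\{y\in\mathcal L_i\text{ under $s$ or $s'$}\mid i\in B\}+O(n\log d).\tag{13}$$

*Step 3: a spectral bound.* Fix $\Omega,i,y$. Let $\varphi(s)=\mathbf 1[y\in\mathcal L_i]$, for masks conditioned on $i\in T$, and let $\mu=\mathbb E\varphi$. Let $e_x$ be the indicator of $x\in K$, standardized to mean zero and variance one. Let $\ell=\mu+\sum_xc_xe_x$ be the orthogonal projection of $\varphi$ onto the affine functions of these variables. With $\eta=\mathbb E(\varphi-\ell)^2$, we have $\sum c_x^2=\mu-\mu^2-\eta$.

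Average $\varphi$ over $T$ and expand the result in products of the $e_x$. Each $e_x$ has correlation $-1/3$ between the two masks. The terms of degree at least two have total squared weight at most $\eta$. Thus
$$\mathbb E\varphi(s)\varphi(s')\ge\mu^2-\frac{\mu-\mu^2-\eta}3-\frac\eta{27}.$$
Putting $u=(\mu-\frac14)^2+\eta$, we obtain
$$2\mu-\mathbb E\varphi(s)\varphi(s')\le\frac12+\frac53\Big(\mu-\frac14\Big)-\frac8{27}u.$$
Let $\varepsilon$ be the mean of $u$ over $\Omega$ and $i$, summed over the wires. Substitution in (13) proves (10).

*Step 4: selecting a cell.* Let $G=\sum_{x\ne x'}c_xc_{x'}e_xe_{x'}$. Since $\varphi^2=\varphi$,
$$2\sum_{x\ne x'}c_x^2c_{x'}^2=\mathbb E[(\ell^2-\ell)G]=\mathbb E[(\ell-\varphi)(\ell+\varphi-1)G]=O(\sqrt\eta).$$
The last step uses Cauchy–Schwarz. The required moments are bounded by Hoeffding's inequality and $|G|\le(\ell-\mu)^2+3$.

For small $u$, we have $\sum c_x^2=3/16+O(\sqrt u)$. So one coefficient has $c_x^2=3/16+O(\sqrt u)$, and the others have total squared weight $O(\sqrt u)$. Hence $\varphi$ is within squared distance $O(\sqrt u)$ of either $\mathbf 1[x\in K]$ or $\frac12-\mathbf 1[x\in K]$. The latter is at distance at least $1/2$ from every Boolean function, so the former applies.

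Put $\iota(i,y)=x$. When $u$ is not small, any cell gives the same bound. Averaging with Jensen's inequality proves (9). ∎

## Appendix E: Proof of Lemma 5

Fix a relay $k$ and write $p=p_k$.

*Step 1: a property of the graphs.* Suppose the $C$ cells $\iota(i,(p,c))$ are distinct, and let $(i',y)$ be any block. Unless $y=k^+$ and $i'=j_p(i)$, there is a set $\sigma$ closing $y$ such that $i$ is $k$-good for $K=\{i'\}\times\sigma$.

For a wire $y$, a singleton works. For a relay $y$, suppose there is no such $\sigma$. Subsets of faces are faces, so $k$-goodness of $i$ then implies that $K_{i'}$ is a face of $G_y$. The graphs have equally many edges, so these two events have equal probability and must coincide.

Each event depends on all of its $C$ cells, because every vertex has a non-neighbor. Hence $i'=j_p(i)$ and $G_y\cong G_{k^+}$, which forces $y=k^+$.

*Step 2: locality.* Let $I$ be any set of letters that depends on $\Omega$ and on independent randomness. Let $J=j_p(I)$, ignoring undefined values. We claim that
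$$H(F_I^k|\bar M,I,J,A_J^{k^+})=O\big(dn(v+\rho)+n\log d\big).\tag{14}$$
No constant in this step depends on $b_1,b_2$.

Split the letters at random into $m$ batches, each with the law of $T$. For one batch $T$, replace $I$ by $I\cap T$ and $J$ by $j_p(I\cap T)$. The new $J$ has mean size at most $\tau n$, so its entropy is $O(\tau n\log d)$. Given $T$, any subset of $T$ costs at most $\tau n$ bits.

Call a quantity *small* if it is $O(\tau dn(v+\rho)+\tau n\log d)$. It suffices to show that the left side of (14), for this batch and given $T$, is small. Letters with a repeated selected cell contribute a small amount, so we remove them from $I$ and keep $J$ unchanged.

Color all letters independently and uniformly with $C$ colors. Let $I'$ consist of those $i\in I$ for which the distinct letters containing the cells $\iota(i,(p,c))$ have distinct colors. Each $i\in I$ lies in $I'$ with probability at least $C^{-C}$.

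Fix a color and a port $y$. Let $\mathcal J$ be the set of letters of that color, with $J$ removed if $y=k^+$. Put $\mathcal B=\mathcal J\times\{y\}$ and $V=(\bar M,T,J,\text{colors})$. We first show that
$$H(I',F^k_{I'}|V,A_{\mathcal B^c})\ \text{ is small.}\tag{15}$$

Choose $\sigma$ uniformly among the sets that close $y$. Let $N_1,N_2$ be independent sets, each containing every letter independently with probability $\theta=4^{-C}/2$. Let $K^0$ be an independent set of cells of density $1/4$. Construct $K$ as follows.

- Outside $\mathcal J$, use $K^0$.
- At $i'\in\mathcal J\cap(N_1\cup N_2)$, put $K_{i'}=\sigma$.
- At the other letters of $\mathcal J$, draw $K_{i'}$ independently so that its overall law is $P_0$. This is possible because $2\theta\le P_0(\sigma)$.

Then $s=(T,K)$ has the law of a mask and is independent of $\Omega$.

Each $i\in I'$ has selected cells in at most one letter $i'$ of $\mathcal J$. Put $i$ in $I''$ if both of the following hold:

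- none of its selected cells outside $\mathcal J$ is in $K^0$;
- if $i'$ exists, then $i'\in N_1$ and $i$ is $k$-good for $\{i'\}\times\sigma$.

By Step 1, this happens with probability at least $2^{-C}\theta(3/4)^C$ over $\Xi=(\sigma,N_1,K^0)$.

Every member of $I''$ is $k$-good for $K$. So (8) shows that $H(I'',F^k_{I''}|\bar M,s,A_s)$ is small. The mask hides $(\mathcal J\cap N_2)\times\{y\}$, and $I''$ does not depend on $N_2$ or on the remaining draws. Also $\Delta_{(V,\Xi)}\le\Delta+H(J)$ is small. Lemma 6(b) therefore shows that $H(I'',F^k_{I''}|V,\Xi,A_{\mathcal B^c})$ is small. Lemma 7, with $(V,I',A_{\mathcal B^c})$ as the conditioning variable, gives (15).

The $O(1)$ sets $\mathcal B$ cover all blocks except $J\times\{k^+\}$. By Lemma 6(a), $H(I',F_{I'}^k|V,A_J^{k^+})$ is small. A second use of Lemma 7, with the colors as $\Xi$, passes from $I'$ to $I$. Summing over the batches proves (14).

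*Step 3: one relation.* Let a relation $(p_1,\dots,p_\ell)$ have relays $k_1,\dots,k_\ell$ and mean failure fraction $e_r$. Put $w=j_{p_\ell}\circ\dots\circ j_{p_1}$. Draw a uniform subset $B\subseteq[n]$, and define
$$I_1=\{i\in B:\ w(i)\text{ is undefined or }w(i)\notin B\},\qquad I_{l+1}=j_{p_l}(I_l).$$
Then $\mathbb E|I_1|\ge e_rn/4$, and $I_{\ell+1}$ is disjoint from $I_1$. These sets and the ranges of the $j_{p_l}$ cost $O(n)$ bits.

Given $(\bar M,A+F)$, describe $A^{k_1}$ outside $I_1$ directly, using at most $dn(1-e_r/4)$ bits on average. Apply (14) to recover $A^{k_\ell}$ on $I_\ell$, then $A^{k_{\ell-1}}$ on $I_{\ell-1}$, and so on down to $A^{k_1}$ on $I_1$. Now $A^{k_1}$ is known everywhere. A further $\ell-1$ applications, with $I=[n]$, recover the other relays.

The total cost is $dn(1-e_r/4)+O(dn(v+\rho)+n\log d)$. Summing over the relations proves (11). ∎
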